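# A short proof of the Moisan–Stival rigidity criterion and of its accuracy limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The rigidity criterion of Moisan and Stival comes with two mathematical results. The first bounds the expected number of rigid sets detected among independent, uniformly distributed points. The second concerns non-matched points without outliers: detection requires a rigidity coefficient α < 1/32 and fewer than e/α points, and the best number of points is close to 1/α − 8. We give a self-contained proof of both. The simplification lies mainly in the second result. Up to a bounded factor and a fixed power of α, the number of false alarms for n points is (n+8)! αⁿ⁺⁸. Both detection limits then follow from the inequality eˣ ≥ xᵐ/m!, taken at two values of x. For the first result we keep the original first-moment principle, and treat the three variants of the criterion by one volume computation.

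**keywords:** point matches, rigidity detection, fundamental matrix, number of false alarms, Poisson distribution.

## 1 Introduction

Seven point matches between two views generally leave at most three possible epipolar geometries, so any further match can serve as a check. Random sampling methods [2] exploit this by looking for a geometry that many matches confirm. Since many geometries are tried, some of them may be confirmed by accident.

Moisan and Stival [6] quantified this risk with the *a contrario* method of Desolneux, Moisan and Morel [1]. Their Propositions 1–3 control the expected number of accidental detections among independent uniform points. Their Proposition 4 describes the limits of the criterion when the matches are unknown and there are no outliers. The criterion was later implemented for homographies [4] and fundamental matrices [5], and combined with photometric information [7]. We know of no proof of Proposition 4 other than the original one.

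That proof obtains the threshold 1/32 from a discriminant, and the optimal number of points by expanding the root of a quadratic. It obtains the bound e/α by inverting Stirling's expansion, and the optimal value by a second use of that expansion.

Here we start from one exact identity, in which the factorial is shifted by 8. The bounds 1/32 and e/α become two cases of the same elementary inequality, with explicit constants and no asymptotic inversion. The identity also accounts for each constant in the optimal value. No quadratic is solved, and Stirling's formula is used once. To locate the optimum we keep the idea of [6] of comparing consecutive terms.

For the false-alarm bound our claim is more modest. Its known proof is already a short first-moment argument, and we have not found a simpler principle. We only write the argument once for all three settings, with a data-dependent accuracy. The tests and their count come from [6]. Sharing the error budget between tests is the usual weighted Bonferroni argument (see [3, 8]).

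Section 2 recalls the geometry we need. Section 3 states and proves the two results, except for the computation of the optimum, which is in the Appendix. No result of [6] is used in the proofs.

## 2 Epipolar geometry

We write image points in homogeneous coordinates, $m=(x,y,1)^T$. A *fundamental matrix* is a real $3\times3$ matrix $F$ of rank 2, defined up to scale. For almost every $m$, the vector $Fm$ gives the equation of a line in the second image, the *epipolar line* of $m$. We say that $F$ is *associated* with a set $T$ of seven matches if $m'^TFm=0$ for all $(m,m')\in T$.

The classical 7-point algorithm rests on the following fact. For almost every $T$, these seven equations define a two-dimensional space on which the determinant is a nonzero cubic form. Hence at most three matrices are associated with $T$. We number them by any measurable rule depending only on $T$.

For completeness, here is a check of this fact. By Cramer's rule, one good sample suffices to confine the exceptional ones to the zero set of a nonzero polynomial. Take a triangle $p_1p_2p_3$ with centroid $g$, and the matches $(g,g)$ and $(p_i,p_j)$, $i\ne j$. In the basis $(p_1,p_2,p_3)$ the solutions are the diagonal matrices of trace zero, and $\operatorname{diag}(1,1,-2)$ is invertible.

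## 3 The rigidity criterion

### 3.1 Rigid sets

Let $I$ and $I'$ be the image domains, which are bounded, convex and of positive area. Let $A'$ and $D'$ be the area and diameter of $I'$. We observe points $m_1,\dots,m_n\in I$ and $m'_1,\dots,m'_{n'}\in I'$, with $n,n'\ge8$. The following definitions are those of [6].

**Definition 1** *A set $S$ of disjoint pairs $(m,m')$ is $\alpha$-rigid if some $F$ associated with seven of its pairs satisfies*

$$\alpha_F(S):=\frac{2D'}{A'}\max_{(m,m')\in S}\operatorname{dist}(m',Fm)\le\alpha .$$

Rigid sets are sought in one of three families of *candidates*. Each family has $K$ possible sizes $k\ge8$, and $N_k$ candidates of size $k$. In the first two, $n'=n$ and the matches $(m_i,m'_i)$ are given.

| Setting | Candidates | $K$ | $N_k$ |
|---|---|---|---|
| 1. No outliers | the whole set of matches ($k=n$) | $1$ | $1$ |
| 2. Outliers | its subsets | $n-7$ | $\binom nk$ |
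| 3. Non-matched points | all sets of disjoint pairs | $\min(n,n')-7$ | $\binom nk\binom{n'}k k!$ |

**Definition 2** *The number of false alarms is*

$$\mathrm{NFA}(\alpha,k)=K\,M_k\,\alpha^{k-7},\qquad\text{where}\quad M_k=3\binom k7N_k .$$

In the three settings this is the quantity called $\varepsilon_1(\alpha,n)$, $\varepsilon_2(\alpha,n,k)$ and (for $n'=n$) $\varepsilon_3(\alpha,n,k)$ in [6].

### 3.2 Controlling false alarms

**Proposition 1** *Suppose that all points are independent and uniform in their image domains, and let $\varepsilon>0$. In each setting, the expected number of candidates $S$ that are $\alpha$-rigid for some $\alpha$ with $\mathrm{NFA}(\alpha,|S|)\le\varepsilon$ is at most $\varepsilon$.*

This covers Propositions 1, 2 and 3 of [6]. Both $S$ and $\alpha$ may be chosen after seeing the data. The bound therefore applies to any search among the candidates, including optimized random sampling. It also applies to the symmetric definition of rigidity in [6], which can only remove detections.

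**Proof of Proposition 1:** A *test* is a choice, by indices, of a candidate $S$, of seven pairs $T\subset S$, and of a number in $\{1,2,3\}$. This number selects a matrix $F$ associated with $T$; if there is no such matrix we put $\alpha_F(S)=\infty$. There are $M_k$ tests of size $k$.

Fix one of them, and condition on $T$ and on the first image. The epipolar lines are now fixed. For each of the $k-7$ pairs of $S\setminus T$, multiply the signed distance from $m'$ to $Fm$ by $D'/A'$. These variables are independent. Each has density at most 1, because every line parallel to $Fm$ meets $I'$ in length at most $D'$. If $\alpha_F(S)\le\alpha$, they form a point of the cube $[-\alpha/2,\alpha/2]^{k-7}$. Hence

$$\mathbb P[\alpha_F(S)\le\alpha]\le\alpha^{k-7}. \tag{1}$$

Each detected candidate of size $k$ has a test with $\alpha_F(S)^{k-7}\le\varepsilon/(KM_k)$. By (1), the expected number of such tests is at most $\sum_k M_k\cdot\varepsilon/(KM_k)=\varepsilon$. □

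### 3.3 Accuracy limits for non-matched points

We now take the third setting with $k=n=n'$. For $\alpha>0$ and $n\ge8$, write

$$u_n=\varepsilon_3(\alpha,n,n)=3(n-7)\binom n7\,n!\,\alpha^{n-7}.$$

**Proposition 2** *Suppose that $u_n\le1$ for at least one $n\ge8$.*

*(a) One has $\alpha<1/32$, and every such $n$ satisfies*

$$n<\frac e\alpha+15\ln\alpha+10<\frac e\alpha .$$

*(b) There is a real number $\nu$ with*

$$0<\frac1\alpha-8-\nu<256\,\alpha$$

*such that $u_n$ is minimal at $\bar n=\lfloor\nu\rfloor$. This is the only minimizer unless $\nu$ is an integer, in which case the minimizers are $\nu-1$ and $\nu$.*

*(c) As $\alpha\to0$,*

$$\ln u_{\bar n}=-\frac1\alpha-\frac{31}2\ln\alpha-\ln\frac{7!}{3\sqrt{2\pi}}+O(\alpha).$$

The hypothesis holds for all small $\alpha$, since $u_8=24\cdot8!\,\alpha$. This is Proposition 4 of [6], with explicit error terms in (a) and (b) and the small corrections listed in Section 3.4. In base 10, the last logarithm in (c) is the constant $C'=2.82\ldots$ of that paper.

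The idea is to absorb the polynomial factor of $u_n$ into the factorial. The number $7!\,(n-7)\binom n7$ is the product of the eight integers $n-7,\dots,n$. Comparing them with $n+1,\dots,n+8$ gives the identity

$$u_n=c_n\,(n+8)!\,\alpha^{n-7},\qquad c_n=\frac3{7!}\prod_{j=1}^8\Big(1-\frac8{n+j}\Big). \tag{2}$$

The factor $c_n$ increases from $c_8=1/(1680\cdot12870)>2^{-25}$ to the limit $3/7!$.

For fixed $\alpha$, the ratio $u_n/c_n$ is thus inversely proportional to the probability that a Poisson variable of mean $1/\alpha$ equals $n+8$. This explains the optimum $1/\alpha-8$: it places $n+8$ near the mode of the distribution.

**Proof of Proposition 2(a):** For $x>0$, the exponential series gives $(n+8)!\ge x^{n+8}e^{-x}$. So if $u_n\le1$, then (2) yields

$$1>2^{-25}\,x^{15}e^{-x}\,(\alpha x)^{n-7}\qquad\text{for all }x>0. \tag{3}$$

Take $x=32$. Since $e^{32}<8^{16}=2^{48}$, we get $1>4\,(32\alpha)^{n-7}$, so $\alpha<1/32$.

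Take $x=e/\alpha$. We get $1>2^{-25}\alpha^{-15}e^{\,n+8-e/\alpha}$, that is,

$$n<\frac e\alpha+15\ln\alpha+25\ln2-8 .$$

Finally $25\ln2-8<10$, and $15\ln\alpha+10<0$ because $\alpha<1/32$. □

Parts (b) and (c) are proved in the Appendix.

### 3.4 Some remarks

Proposition 2 differs from the statement in [6] on three details.

- The estimate $1/\alpha-8+O(\alpha)$ holds for the real number $\nu$, which must then be rounded.
- Uniqueness can fail. For $\alpha=1/81$ the minimum is $u_{71}=u_{72}$.
- The coefficient in (c) is $31/2=15+1/2$. The copy of [6] available to us shows $3/2$, presumably a misprint or a transcription error.

The original proof also asserts that $u_n$ decreases all the way to its minimum. This fails for $1/81<\alpha<1/32$, since $u_9=81\alpha\,u_8$. Our proof does not use that assertion.

For non-matched points with outliers, [6] studies the detection limits numerically. Part (a) gives explicit necessary conditions in this case too. Let $n'=n\ge k\ge8$, and let $p=1-k/n$ be the proportion of outliers. Since $\binom nk\ge(n/k)^k$,

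$$\varepsilon_3(\alpha,n,k)\ \ge\ \binom nk^2\varepsilon_3(\alpha,k,k)\ \ge\ \varepsilon_3\Big(\frac{\alpha}{(1-p)^2},k,k\Big).$$

Thus $\varepsilon_3(\alpha,n,k)\le1$ requires $\alpha<(1-p)^2/32$ and $n<e(1-p)/\alpha$.

## 4 Conclusion

For independent uniform points, the three false-alarm bounds of Moisan and Stival come from the volume of a cube and their count of the tests. For non-matched points without outliers, identity (2) reduces the criterion to a single factorial. Its two detection limits are then inequality (3) at $x=32$ and at $x=e/\alpha$, and they extend to outliers by rescaling $\alpha$.

## Appendix

**Proof of Proposition 2(b)** — For $n\ge9$ we have $u_n/u_{n-1}=\alpha\,\varphi(n)$, where

$$\varphi(x)=\frac{x^2}{x-8}=x+8+\frac{64}{x-8}.$$

This function decreases strictly on $(8,16]$, and increases strictly from 32 to infinity on $[16,\infty)$. By (a), there is a unique $\nu>16$ with $\varphi(\nu)=1/\alpha$. It satisfies

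$$0<\frac1\alpha-8-\nu=\frac{64}{\nu-8}=64\,\alpha\Big(\frac{\nu}{\nu-8}\Big)^2<256\,\alpha .$$

By (a) again, the nonempty set $\{n:u_n\le1\}$ is finite, so there is a minimizer $n$. It is not 8, because $u_8\le1$ would give $u_9=81\alpha\,u_8<u_8$. Comparing $u_n$ with its two neighbours gives

$$\varphi(n)\le\varphi(\nu)\le\varphi(n+1).$$

This forces $n\ge16$, and then $n\le\nu\le n+1$. If $\nu$ is not an integer, then $n=\lfloor\nu\rfloor$. Otherwise $n\in\{\nu-1,\nu\}$, and $u_\nu/u_{\nu-1}=\alpha\varphi(\nu)=1$. □

**Proof of Proposition 2(c)** — Put $m=\bar n+8$. By (b), $\alpha m=1+O(\alpha)$. Since $t\ln t-t=-1+O((t-1)^2)$ near $t=1$, Stirling's formula gives

$$\ln(m!\,\alpha^m)=m\ln(\alpha m)-m+\tfrac12\ln(2\pi m)+O(1/m)=-\frac1\alpha+\frac12\ln\frac{2\pi}\alpha+O(\alpha).$$

By (2), $u_{\bar n}=c_{\bar n}\,\alpha^{-15}\,m!\,\alpha^m$ with $c_{\bar n}=\frac3{7!}(1+O(\alpha))$. Taking logarithms gives (c). □
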